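# When Is the MAP Estimate the Posterior Mean? Gaussian Rigidity in Frame-Based Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear inverse problems with Gaussian noise, for one fixed operator and one fixed noise level, and ask when the posterior mean is a maximum a posteriori (MAP) estimate for all data. Two rigidity theorems are proved. For independent log-concave frame coefficients with summable second moments, equality of the two estimates of the coefficients forces every coefficient that affects the data to be Gaussian. The frame may be redundant or infinite, and the operator need not be injective. For an injective operator on $\mathbb R^N$ and an arbitrary upper semicontinuous prior density, equality holds if and only if the prior is Gaussian. The second result rests on a nonlocal analogue of the Jörgens–Calabi–Pogorelov theorem. By contrast, we construct a redundant frame and a non-Gaussian log-concave prior for which the two estimates always synthesize the same signal.

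## 1 Introduction

A common way to recover a signal $x$ from data $z=Tx+v$ is to expand it in a frame, $x=\sum_k\xi_ke_k$, and to solve

$$\underset{(\xi_k)}{\text{minimize}}\quad \sum_k\phi_k(\xi_k)+\frac12\Big\|z-T\sum_k\xi_ke_k\Big\|^2. \tag{1.1}$$

Chaux, Combettes, Pesquet, and Wajs [6] gave a convergent splitting method for (1.1), together with the proximity operators of many log-concave laws. Under Gaussian noise, their method computes a MAP estimate for the prior $\prod_k e^{-\phi_k}$. The mean-square error, however, is minimized by the posterior mean. They recall in [6, Remark 2.4] that the two estimates agree for Gaussian priors. Any other prior with this property would be of real interest, since its optimal estimator could be computed by minimizing its own potential.

The relation between the two estimates has since been studied at length. Nikolova [15] described the distortions produced by MAP estimation. Burger and Lucka [4] showed that MAP estimates are Bayes estimates for a Bregman loss. Gribonval [10] proved that, in Gaussian denoising, the posterior mean is a MAP estimate for an auxiliary prior. It is stated in passing in [11, Section 1.3] that this auxiliary prior differs from the true one outside the Gaussian case. We know of no proof of that statement, even in dimension one.

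The closest characterizations that we know prescribe more. They assume that the posterior mean is linear [8], that the median is linear [1, 13], or that the scalar posteriors are symmetric [1, Theorem 3]. Equality of mean and mode prescribes neither the estimator nor the shape of the posterior. It is a nonlinear, nonlocal equation for the prior.

The purpose of this paper is to solve this equation for both Bayesian strategies considered in [6, Section 2.3]. They are formulated in Section 2, and the required tools are collected in Section 3. Section 4 treats independent log-concave frame coefficients and arbitrary bounded operators. There, equality of the coefficient estimates forces all observed coefficients to be Gaussian (Theorem 4.3). Section 5 treats injective operators on $\mathbb R^N$ and upper semicontinuous priors, with no independence or convexity assumption. There, equality characterizes Gaussian priors (Theorem 5.2). Section 6 shows that these conclusions fail under several natural weakenings of the hypotheses.

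## 2 Problem formulation

### 2.1 Notation and assumptions

The spaces $\mathcal H$ and $\mathcal G$ are separable real Hilbert spaces, and $T\colon\mathcal H\to\mathcal G$ is bounded and linear. The class of proper lower semicontinuous convex functions on $\mathbb R$ is $\Gamma_0(\mathbb R)$, and $u^*$ is the conjugate of $u$. Symmetric matrices are ordered as quadratic forms.

We take the likelihood of $z\in\mathcal G$ to be $\exp(-\|z-Tx\|^2/2)$. The *posterior* is the prior weighted by this function and normalized. In finite dimension, this covers all Gaussian noises with invertible covariance, after whitening. In infinite dimension, it is the white noise posterior at the data for which (1.1) is posed.

**Assumption 2.1 (prior on the coefficients).** The set $\mathbb K$ is finite or equal to $\mathbb N$, and $(e_k)_{k\in\mathbb K}$ is a frame of $\mathcal H$ with synthesis operator $F^*$. We set $A=TF^*$ and $a_k=Te_k$. The coefficients $\Xi=(\Xi_k)_{k\in\mathbb K}$ are independent, have densities $e^{-\phi_k}$ with $\phi_k\in\Gamma_0(\mathbb R)$, and satisfy $\sum_k\mathsf E\,\Xi_k^2<+\infty$.

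The posterior mean $\widehat\xi(z)\in\ell^2(\mathbb K)$ is continuous in $z$, by dominated convergence. We call $\xi\in\ell^2(\mathbb K)$ a *MAP estimate* if

$$(\forall k\in\mathbb K)\quad \langle a_k\mid z-A\xi\rangle\in\partial\phi_k(\xi_k). \tag{2.1}$$

This is the optimality condition of (1.1); for infinite $\mathbb K$, see [6, Proposition 3.6]. It is unaffected by additive constants in the potentials.

**Assumption 2.2 (prior on the signal).** We have $\mathcal H=\mathbb R^N$, $\mathcal G=\mathbb R^M$, and $T$ is injective. The signal has density $e^{-\Phi_0}$, where $\Phi_0\colon\mathbb R^N\to\left]-\infty,+\infty\right]$ is lower semicontinuous.

In this case, a MAP estimate is a global minimizer of $\Phi_0+\|z-T\cdot\|^2/2$.

### 2.2 Problem statement

**Problem 2.3.** Under Assumption 2.1 or Assumption 2.2, find all priors for which the posterior mean is a MAP estimate for every $z$ in a dense subset of $\mathcal G$.

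When $\mathcal G$ is finite dimensional, this includes almost sure equality of the two estimators. Uniqueness of the MAP estimate is not assumed.

## 3 Basic tools

### 3.1 Log-concave densities

**Lemma 3.1.** *The following hold.*

(i) [16] *Marginals of log-concave functions are log-concave.*

(ii) [14, Section 5] *If a real random variable $U$ has a log-concave density, then $1/e\le\mathsf P(U\le\mathsf EU)\le1-1/e$.*

(iii) *There is an absolute constant $c_0>0$ such that, if this variable has variance $\sigma^2$ and $|t|\sigma\le c_0$, then $\mathsf Ee^{t(U-\mathsf EU)}\le e^{t^2\sigma^2}$.*

(iv) [14, Section 5] *If $g$ is a log-concave density on $\mathbb R^N$ with covariance $C$, then $(\sup g)^2\det C$ lies between two positive constants depending only on $N$.*

(v) [3, Theorem 4.1] *If $X$ has density $e^{-u}$, where $u\in C^2(\mathbb R^N)$ and $\nabla^2u\succ0$, then $\operatorname{Cov}X\preceq\mathsf E[(\nabla^2u(X))^{-1}]$.*

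Item (iii) follows by expanding the exponential and using the bound $\mathsf P(|U-\mathsf EU|>r\sigma)\le e^{1-r}$ of [14, Section 5].

### 3.2 The Monge–Ampère equation

For a differentiable convex function $u$, set

$$D_u(x,y)=u(x)-u(y)-\langle\nabla u(y)\mid x-y\rangle,\qquad S(y,t)=\{x\mid D_u(x,y)<t\}.$$

The open ball of center $0$ and radius $r$ is $B_r$.

**Lemma 3.2.** [12, Chapter 3] *Let $u\in C^2(\mathbb R^N)$ be convex, with $\det\nabla^2u$ between two positive constants. There exists $\vartheta>1$ such that, for all $y\in\mathbb R^N$ and $t>0$, the following hold.*

(i) *If $x\in S(y,t)$, then $S(y,t)\subset S(x,\vartheta t)$.*

(ii) *There is a linear map $L$ with $\det L=t^{N/2}$ and $LB_{1/\vartheta}\subset S(y,t)-y\subset LB_\vartheta$.*

Item (i) is the engulfing property. Item (ii) is the usual normalization of sections by John's lemma and Alexandrov's estimate. We also need three known consequences of (i); see [9].

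**Lemma 3.3.** *In the setting of Lemma 3.2, for all $x,y,w,v\in\mathbb R^N$ and $r\ge1$,*

$$D_u(x,y)\le\vartheta D_u(y,x),\qquad D_u(x,y)\le\vartheta^2\max\{D_u(x,w),D_u(w,y)\}, \tag{3.1}$$

$$r^{1+1/\vartheta}D_u(y+v,y)\le D_u(y+rv,y)\le r^{1+\vartheta}D_u(y+v,y). \tag{3.2}$$

*Proof.* Lemma 3.2(i) gives $D_u(x,y)\le\vartheta\max\{D_u(x,w),D_u(y,w)\}$. Taking $w=x$ yields the first inequality in (3.1), and the second follows. The function $g(r)=D_u(y+rv,y)$ satisfies $rg'(r)-g(r)=D_u(y,y+rv)\in[g(r)/\vartheta,\vartheta g(r)]$. Integration gives (3.2). ☐

Let $\delta>0$. A convex function $u\colon\mathbb R^N\to\mathbb R$ is a *viscosity solution* of $\det\nabla^2u=\delta$ if the following holds for every quadratic polynomial $q$ with Hessian $Q\succ0$. If $u-q$ has a strict local maximum, then $\det Q\ge\delta$. If it has a strict local minimum, then $\det Q\le\delta$.

**Theorem 3.4 (Jörgens–Calabi–Pogorelov).** [5, Theorem 1.1] *Every convex viscosity solution of $\det\nabla^2u=\delta$ on $\mathbb R^N$ is a quadratic polynomial.*

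The case $N=1$ is elementary.

## 4 Priors on frame coefficients

Seen from one coefficient, all the others act as an additional log-concave noise. We therefore begin with a scalar problem in which the noise need not be Gaussian.

### 4.1 A scalar problem

Let $e^{-\phi}$ be a probability density with $\phi\in\Gamma_0(\mathbb R)$. Let $I=\left]\alpha,\beta\right[$ be the interior of the domain of $\phi$, let $f$ be the right derivative of $\phi$ on $I$, and set

$$\omega^\pm=\lim_{\xi\to\pm\infty}\phi(\xi)/\xi .$$

Then $\omega^-<0<\omega^+$, and $\int e^{t\xi-\phi(\xi)}d\xi$ is finite exactly when $\omega^-<t<\omega^+$.

Let $\psi\in C^2(\mathbb R)$ be nonnegative, with $\psi'$ strictly increasing and $\psi''$ bounded. For $s\in\mathbb R$, the symbols $\mathsf P_s$, $\mathsf E_s$, and $\operatorname{Cov}_s$ refer to the density

$$\rho_s(\xi)\propto\exp\big(-\phi(\xi)-\psi(s-\xi)\big).$$

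Set

$$m_s(\xi)=-\psi'(s-\xi),\qquad x(s)=\mathsf E_s\xi,\qquad y(s)=-\mathsf E_sm_s .$$

The function $m_s$ is strictly increasing and has at most linear growth. By dominated convergence, $x$ and $y$ are of class $C^1$, and

$$\frac{d}{ds}\mathsf E_sg=\operatorname{Cov}_s(g,m_s) \tag{4.1}$$

whenever $\int|g|(1+|\xi|)e^{-\phi}<+\infty$. This includes $g=f$, since $e^{-\phi}$ is unimodal and decays exponentially. Taking $g(\xi)=\xi$ shows that $x'>0$.

Set $b(s)=\rho_s(\beta-)-\rho_s(\alpha+)$. Integrating $\rho_s'=-(f+m_s)\rho_s$ over $I$, first against $1$ and then against $\xi-x(s)$, gives

$$y(s)=\mathsf E_sf+b(s),\qquad \operatorname{Cov}_s(\xi,f)\le\operatorname{Cov}_s(\xi,f+m_s)\le1. \tag{4.2}$$

Moreover, with terms at infinite endpoints omitted,

$$b'(s)=\rho_s(\beta-)\big(m_s(\beta)-\mathsf E_sm_s\big)+\rho_s(\alpha+)\big(\mathsf E_sm_s-m_s(\alpha)\big)\ge0. \tag{4.3}$$

Equality holds only if both boundary values vanish.

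Each statement below about $+\infty$ has a counterpart at $-\infty$, obtained by reflection.

**Lemma 4.1.** *Suppose that $\psi'(+\infty)\ge\omega^+$, and let $r\in I$. There exists $C_r<+\infty$ such that*

$$(\forall s\ge0)\quad\mathsf E_s(r-\xi)^+\le C_r\,\mathsf P_s(\xi\le r). \tag{4.4}$$

*Furthermore, $\mathsf P_s(\xi\le r)\to0$ and $x(s)\to\beta$ as $s\to+\infty$.*

*Proof.* The derivative of $\mathsf E_s[\xi\mid\xi\le r]$ is the conditional covariance of $\xi$ and $m_s$, which is nonnegative. This gives (4.4).

For large $s$, the function $\psi$ increases on $[s-r,+\infty[$. Hence

$$\frac{\mathsf P_s(\xi>r)}{\mathsf P_s(\xi\le r)}\ge\int_r^\beta e^{-\phi(\xi)+\psi(s-r)-\psi(s-\xi)}d\xi .$$

By monotone convergence, the right-hand side tends to $\int_r^\beta e^{-\phi(\xi)+\psi'(+\infty)(\xi-r)}d\xi=+\infty$. Thus $\mathsf P_s(\xi\le r)\to0$. By (4.4), $\lim x(s)\ge r$, and $r\in I$ is arbitrary. ☐

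**Proposition 4.2.** *Suppose that $y(s)\in\partial\phi(x(s))$ for every $s\in\mathbb R$. Then the following hold.*

(i) *If $\psi'(+\infty)\ge\omega^+$, then $\omega^+=+\infty$.*

(ii) *If $\psi'(\pm\infty)=\pm\infty$, then $e^{-\phi}$ is a Gaussian density.*

*Proof.* The map $x$ is a $C^1$ diffeomorphism onto an open interval $J\subset I$. On $J$, the function $y\circ x^{-1}$ is a continuous selection of $\partial\phi$. Hence $f=y\circ x^{-1}$ on $J$, and $f\in C^1(J)$.

(i): Suppose that $\omega^+<+\infty$. Then $\beta=+\infty$, and $g=\omega^+-f$ decreases to $0$ at $+\infty$. By (4.2),

$$g(x(s))=\mathsf E_sg+\rho_s(\alpha+)\ge\mathsf E_sg. \tag{4.5}$$

Set $r=x(0)$. We claim that $g(r)>0$. Otherwise, (4.5) gives $f\equiv\omega^+$ and $\rho_0(\alpha+)=0$. The first identity and integrability of $e^{-\phi}$ force $\alpha$ to be finite, and then $\rho_0(\alpha+)>0$, a contradiction.

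By Lemma 4.1, $[r,+\infty[\subset J$. For $\varepsilon>0$, the function $g_\varepsilon=g+\varepsilon(\cdot-r)^+$ is continuous and coercive on $[r,+\infty[$, and is at least $g(r)$ to the left of $r$. It therefore attains its minimum $\mu_\varepsilon$ over $I$ at a point $x(s)$ with $s\ge0$. Also, $\mu_\varepsilon\to0$ as $\varepsilon\downarrow0$. From (4.5) and (4.4),

$$\begin{aligned}(g(r)-\mu_\varepsilon)\,\mathsf P_s(\xi\le r)&\le\mathsf E_sg_\varepsilon-g_\varepsilon(x(s))\\&\le\varepsilon\big(\mathsf E_s(\xi-r)^+-(x(s)-r)\big)\\&=\varepsilon\,\mathsf E_s(r-\xi)^+\le\varepsilon C_r\,\mathsf P_s(\xi\le r).\end{aligned}$$

Since $\mathsf P_s(\xi\le r)>0$, we get $g(r)\le\mu_\varepsilon+\varepsilon C_r\to0$, a contradiction.

(ii): Lemma 4.1 gives $J=I$. Set $h=f'\ge0$ and

$$\ell(\xi)=\int_{x(0)}^\xi\sqrt h,\qquad d(s)=\ell(x(s))-\mathsf E_s\ell .$$

By Cauchy–Schwarz, $|\ell(\xi)|\le|\xi-x(0)|+|f(\xi)-f(x(0))|$, so (4.1) applies to $\ell$. We shall show that $d$ satisfies a Riccati inequality whose only global solution is zero.

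*Step 1: a monotonicity formula.* Set

$$q_s(r)=\operatorname{Cov}_s(1_{\{\xi>r\}},m_s)=\partial_s\mathsf P_s(\xi>r)\ge0.$$

Hoeffding's covariance identity reads $\operatorname{Cov}_s(g,m_s)=\int_Ig'q_s$ for the nondecreasing functions $g=\mathrm{Id},f,\ell$. Together with (4.1)–(4.3), it yields

$$x'=\int q_s,\qquad y'\ge\int hq_s,\qquad \frac d{ds}\mathsf E_s\ell=\int\sqrt h\,q_s .$$

Since $y'=h(x)x'$, we also have $(\ell\circ x)'=\sqrt{x'y'}$. Therefore

$$d'(s)\ge\Delta(q_s),\quad\text{where}\quad \Delta(q)=\Big(\int q\int hq\Big)^{1/2}-\int\sqrt h\,q. \tag{4.6}$$

On nonnegative weights, $\Delta$ is positively homogeneous. By Cauchy–Schwarz, it is nonnegative and superadditive. In particular, it is monotone.

*Step 2: a lower bound on the weight.* Set

$$p_s(r)=\mathsf P_s(\xi\le r),\qquad w_s=\min\{p_s,1-p_s\},\qquad v(s)=\tfrac12\mathsf E_s|m_s-\mathsf E_sm_s|>0.$$

We have $q_s(r)=\int_{p_s(r)}^1\big(m_s(p_s^{-1}(t))-\mathsf E_sm_s\big)dt$. As a function of $p_s(r)\in[0,1]$, this expression is concave, vanishes at $0$ and $1$, and has maximum $v(s)$. Hence

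$$v(s)w_s\le q_s\le v(s),\qquad\text{and so}\qquad d'(s)\ge v(s)\Delta(w_s). \tag{4.7}$$

For all $s_0\in\mathbb R$ and $r\in I$, the upper bound on $q_s$ and Lemma 4.1 give

$$\int_{s_0}^{+\infty}v\ge\int_{s_0}^{+\infty}q_s(r)\,ds=p_{s_0}(r).$$

Letting $r\uparrow\beta$ shows that every such tail integral is at least $1$. Thus the integral of $v$ diverges at $+\infty$, and likewise at $-\infty$.

*Step 3: comparison with $d$.* Fix $s$ and set

$$P=\int w_s,\qquad Q=\int hw_s,\qquad R=\int\sqrt h\,w_s,\qquad c=R/P.$$

For $r\le r'$,

$$\operatorname{Cov}_s(1_{\{\xi>r\}},1_{\{\xi>r'\}})=p_s(r)(1-p_s(r'))\ge w_s(r)w_s(r').$$

Hoeffding's identity and (4.2) therefore give $R^2\le PQ\le\operatorname{Cov}_s(\xi,f)\le1$. It follows that

$$P\int(\sqrt h-c)^2w_s=PQ-R^2\le2\Delta(w_s). \tag{4.8}$$

Since $\mathsf E_s\xi=x(s)$,

$$d(s)=\int_I\big(\sqrt{h(r)}-c\big)\big(1_{\{r<x(s)\}}-\mathsf P_s(\xi>r)\big)\,dr .$$

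The absolute value of the second factor is $p_s(r)$ if $r<x(s)$, and $1-p_s(r)$ otherwise. By Lemma 3.1(ii), it is at most $e\,w_s(r)$ in both cases. Cauchy–Schwarz and (4.8) give $d(s)^2\le2e^2\Delta(w_s)$. In view of (4.7),

$$(\forall s\in\mathbb R)\quad d'(s)\ge\frac{v(s)}{2e^2}\,d(s)^2. \tag{4.9}$$

*Step 4: conclusion.* If $d(s_0)>0$, then $d$ stays positive on $[s_0,+\infty[$, and (4.9) gives $\int_{s_0}^{+\infty}v\le2e^2/d(s_0)$. This contradicts Step 2. The case $d(s_0)<0$ is excluded by integrating towards $-\infty$. Hence $d\equiv0$.

By (4.7) and (4.8), $h$ is constant on $I$. Thus $f$ is affine and $\mathsf E_sf=f(x(s))=y(s)$, so that $b\equiv0$. By (4.3), $\rho_s$ vanishes at both endpoints of $I$. Since $\phi$ is a polynomial of degree at most two on $I$, both endpoints are infinite. Integrability of $e^{-\phi}$ completes the proof. ☐

### 4.2 The characterization

**Theorem 4.3.** *Under Assumption 2.1, the following are equivalent.*

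(i) *$\widehat\xi(z)$ is a MAP estimate for every $z$ in a dense subset of $\mathcal G$.*

(ii) *$\widehat\xi(z)$ is a MAP estimate for every $z\in\mathcal G$.*

(iii) *$\Xi_k$ is Gaussian whenever $Te_k\ne0$, and $\mathsf E\,\Xi_k$ minimizes $\phi_k$ whenever $Te_k=0$.*

*Proof.* Items (i) and (ii) are equivalent because $\widehat\xi$ is continuous and each $\partial\phi_k$ has a closed graph. If $a_k=0$, independence gives $\widehat\xi_k(z)=\mathsf E\,\Xi_k$, and the $k$th condition in (2.1) says that this point minimizes $\phi_k$. It remains to consider $\mathbb K_1=\{k\mid a_k\neq0\}$, which we may assume to be nonempty.

(iii)$\Rightarrow$(ii): Let $k\in\mathbb K_1$. Integration by parts in the $k$th variable shows that the posterior mean of $\phi_k'(\Xi_k)$ is $\langle a_k\mid z-A\widehat\xi(z)\rangle$. Since $\phi_k'$ is affine, this is (2.1).

(ii)$\Rightarrow$(iii): For $k\in\mathbb K_1$, set $Y_k=\sum_{j\ne k}\Xi_ja_j$ and

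$$\psi_k(\eta)=-\ln\mathsf E\,e^{-\|\eta a_k-Y_k\|^2/2}=\frac{\|a_k\|^2\eta^2}{2}-\ln\mathsf E\,e^{\eta\langle a_k\mid Y_k\rangle-\|Y_k\|^2/2}.$$

This function is nonnegative. It is convex by Lemma 3.1(i), applied to finite partial sums of $Y_k$, and dominated convergence. The second expression shows that it is real analytic and that $\psi_k''\le\|a_k\|^2$. The first shows that it tends to $+\infty$ at both ends. Hence $\psi_k'$ is strictly increasing.

We apply Section 4.1 with $(\phi,\psi)=(\phi_k,\psi_k)$. For the data $z=sa_k$, the posterior density of $\Xi_k$ is $\rho_s$. Differentiating the first expression for $\psi_k$ gives

$$x(s)=\widehat\xi_k(z),\qquad y(s)=\langle a_k\mid z-A\widehat\xi(z)\rangle .$$

Thus (2.1) supplies the hypothesis of Proposition 4.2. It remains to prove that $\psi_k'(\pm\infty)=\pm\infty$. Set

$$\varrho=\inf_{k\in\mathbb K_1}\frac{\min\{\omega_k^+,-\omega_k^-\}}{\|a_k\|}.$$

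Let $\sigma_k^2$ be the variance of $\Xi_k$. By Lemma 3.1(iii), the $k$th quotient is at least $c_0/(\sigma_k\|A\|)$. Since $\sum_k\sigma_k^2<+\infty$, we have $\varrho>0$, and the infimum is attained if it is finite.

Let $\theta\in\mathcal G$ satisfy $\|\theta\|<\varrho$, and set $t_j=\langle\theta\mid a_j\rangle$. Then $(t_j)\in\ell^2(\mathbb K)$ and every $\mathsf Ee^{t_j\Xi_j}$ is finite. All but finitely many of these factors are at most $\exp(t_j\mathsf E\,\Xi_j+t_j^2\sigma_j^2)$. Independence and Fatou's lemma give $\mathsf Ee^{\langle\theta\mid Y_k\rangle}<+\infty$. The inequality $\|w\|^2/2\ge\langle\theta\mid w\rangle-\|\theta\|^2/2$ now yields

$$\psi_k(\eta)\ge\eta\langle\theta\mid a_k\rangle-\frac{\|\theta\|^2}2-\ln\mathsf Ee^{\langle\theta\mid Y_k\rangle}.$$

Consequently,

$$(\forall k\in\mathbb K_1)\quad \psi_k'(+\infty)\ge\varrho\|a_k\|,\qquad\psi_k'(-\infty)\le-\varrho\|a_k\|. \tag{4.10}$$

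If $\varrho$ were finite, an index attaining the infimum would contradict Proposition 4.2(i) or its reflected version. Hence $\varrho=+\infty$. By (4.10) and Proposition 4.2(ii), $\Xi_k$ is Gaussian for every $k\in\mathbb K_1$. ☐

**Corollary 4.4.** *Under Assumption 2.1, suppose that $\mathcal G$ is finite dimensional and that some $\Xi_k$ with $Te_k\neq0$ is not Gaussian. Then every measurable MAP estimator $\widetilde\xi$ of $\Xi$ has a strictly larger mean-square error than $\widehat\xi$.*

*Proof.* The two estimators differ on a nonempty open set, and the observation $Z$ has a positive density. The excess error $\mathsf E\|\widetilde\xi(Z)-\widehat\xi(Z)\|^2$ is therefore positive. ☐

## 5 Priors on the signal

Without independence, the scalar reduction is unavailable. We use instead the following rigidity property of the Laplace and Legendre transforms.

**Theorem 5.1.** *Let $\Phi\colon\mathbb R^N\to\left]-\infty,+\infty\right]$ be lower semicontinuous, and suppose that*

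$$\Lambda(\theta)=\ln\int_{\mathbb R^N}e^{\langle\theta\mid x\rangle-\Phi(x)}dx$$

*is finite for every $\theta\in\mathbb R^N$. Then the following are equivalent.*

(i) *For every $\theta$, the point $\nabla\Lambda(\theta)$ maximizes $\langle\theta\mid\cdot\rangle-\Phi$.*

(ii) *$\Lambda-\Phi^*$ is constant.*

(iii) *$\Phi$ is a quadratic polynomial with a positive definite Hessian.*

*Proof.* The implication (iii)$\Rightarrow$(ii) is a Gaussian integral. Under (ii), $\Phi^*$ is finite, so $\Phi$ is superlinear and the supremum defining $\Phi^*(\theta)$ is attained. Every maximizer belongs to $\partial\Phi^*(\theta)=\{\nabla\Lambda(\theta)\}$, which gives (i).

We prove (i)$\Rightarrow$(iii). We construct a Markov chain along which both the Hessian of $\Phi$ and its inverse increase in mean. Theorem 3.4, applied at large scales, will show that no increase actually occurs.

*Step 1: convexity and regularity.* Let $\mu_\theta$ have density $e^{\langle\theta\mid\cdot\rangle-\Phi-\Lambda(\theta)}$. Its mean is $\nabla\Lambda(\theta)$ and its covariance is $\nabla^2\Lambda(\theta)\succ0$. By [2, Theorem 9.2], $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^N$ onto the interior $O$ of the convex hull of the support of $\mu_0$. The boundary of $O$ is Lebesgue null, so each $\mu_\theta$ is carried by $O$.

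By (i), $\Phi^*$ is finite and $\nabla\Lambda$ is a continuous selection of $\partial\Phi^*$. Hence $\Phi^*=\Lambda+\ln\kappa$ for some $\kappa>0$. Set $W=\Lambda^*$ and $D=D_W$. For $y=\nabla\Lambda(\theta)$, item (i) gives

$$\Phi(y)=\langle\theta\mid y\rangle-\Phi^*(\theta)=W(y)-\ln\kappa.$$

Thus $\mu_\theta$ has density $\kappa e^{-D(\cdot,y)}$ on $O$. This density is log-concave, and its maximum $\kappa$ is independent of $\theta$. By Lemma 3.1(iv), $\det\nabla^2\Lambda$ lies between two positive constants.

It follows from (3.2) that $\Lambda$ is superlinear, and hence that $O=\mathbb R^N$. Therefore $W=\Phi+\ln\kappa$ is smooth on $\mathbb R^N$. Its Hessian is $H(y)=\nabla^2\Lambda(\theta)^{-1}$, so Lemmas 3.2 and 3.3 also apply to $W$. Let $\vartheta$ be the corresponding constant. We have shown that

$$\kappa e^{-D(\cdot,y)}\ \text{ is a probability density with mean }y\text{ and covariance }H(y)^{-1}. \tag{5.1}$$

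Subtracting an affine function from $W$ changes neither $D$ nor $H$. We may therefore assume that $W(0)=0$ and $\nabla W(0)=0$.

*Step 2: two martingales.* Let $(X_j)_{j\ge0}$ be the Markov chain with transition density (5.1). The subscript $y$ indicates that $X_0=y$. Set $U=X_1-y$ and $V=\nabla W(X_1)-\nabla W(y)$.

By (3.2) and convexity, $W$ and $\nabla W$ have polynomial growth, while $e^{-D(\cdot,y)}$ decays exponentially. Integration by parts gives

$$\mathsf E_yV=0,\qquad\mathsf E_yVU^\top=\mathrm{Id},\qquad\mathsf E_yVV^\top=\mathsf E_yH(X_1). \tag{5.2}$$

The last identity is obtained with increasing cutoff functions and monotone convergence, since $H\succeq0$. From (5.1) and (5.2),

$$\mathsf E_yH(X_1)-H(y)=\mathsf E_y\big[(V-H(y)U)(V-H(y)U)^\top\big]\succeq0. \tag{5.3}$$

This is the Cramér–Rao inequality with its remainder. Lemma 3.1(v) gives the companion inequality

$$\mathsf E_y[H(X_1)^{-1}]\succeq H(y)^{-1}. \tag{5.4}$$

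*Step 3: moment bounds.* Since $D(X_1,y)+D(y,X_1)=\langle V\mid U\rangle$, we have $\mathsf E_yD(X_1,y)\le N$. The convexity inequality $D(y+u,y)/2\ge D(y+u/2,y)$ also gives

$$\mathsf E_y\,e^{D(X_1,y)/2}\le2^N. \tag{5.5}$$

Next,

$$D(X_{j+1},y)=D(X_j,y)+\langle\nabla W(X_j)-\nabla W(y)\mid X_{j+1}-X_j\rangle+D(X_{j+1},X_j).$$

Thus $D(X_j,y)$ is a nonnegative submartingale with mean at most $Nj$. By Doob's inequality,

$$\pi(t):=\sup_{n\ge1,\ y\in\mathbb R^N}\mathsf P_y\Big(\max_{j\le n}D(X_j,y)>tn\Big)\le\frac Nt .$$

We improve this bound by a stopping argument of Hoffmann-Jørgensen type. Let $t\ge2$, and let $\tau$ be the first index with $D(X_\tau,y)>tn$. Suppose that $\tau\le n$ and that

$$\max_{j<n}D(X_{j+1},X_j)\le tn,\qquad\max_{\tau\le j\le\tau+n}D(X_j,X_\tau)\le tn.$$

Then (3.1) gives first $D(X_\tau,y)\le\vartheta^2tn$, and then $D(X_j,y)\le\vartheta^4tn$ for all $j\le n$. The strong Markov property and (5.5) therefore yield

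$$\pi(\vartheta^4t)\le\pi(t)^2+\sup_{n\ge1}n2^Ne^{-tn/2}=\pi(t)^2+2^Ne^{-t/2}.$$

Hence $\pi(t)=O(t^{-p})$ implies $\pi(t)=O(t^{-2p})$, and $\pi$ decays faster than every power. In particular,

$$(\forall p\ge1)\quad\sup_{n\ge1}\mathsf E_0\big[(W(X_n)/n)^p\big]<+\infty. \tag{5.6}$$

*Step 4: the large-scale limit.* By Lemma 3.2(ii), choose $L_n$ with $\det L_n=n^{N/2}$ and $L_nB_{1/\vartheta}\subset\{W<n\}\subset L_nB_\vartheta$. Set $W_n=W(L_n\cdot)/n$. By convexity and (3.2), there is a constant $C$, independent of $n$, such that

$$\|x\|\le\vartheta(1+W_n(x)),\qquad W_n(x)+\|\nabla W_n(x)\|\le C(1+\|x\|)^{1+\vartheta}. \tag{5.7}$$

Along a subsequence, which we fix from now on, $W_n$ converges locally uniformly to a convex function $W_\infty$. Changing variables in (5.1) gives

$$(\forall y\in\mathbb R^N)\quad\kappa\,n^{N/2}\int e^{-nD_{W_n}(y+u,y)}du=1. \tag{5.8}$$

We claim that $W_\infty$ is a viscosity solution of $\det\nabla^2W_\infty=\delta$, where $\delta=(2\pi)^N\kappa^2$. Let $q$ be a quadratic polynomial with Hessian $Q\succ0$, and suppose that $W_\infty-q$ has a strict local maximum at $y$. There exist $r>0$ and points $y_n\to y$ such that, for large $n$, $y_n$ maximizes $W_n-q$ over $y_n+\overline{B_r}$. Hence $\nabla W_n(y_n)=\nabla q(y_n)$ and

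$$D_{W_n}(y_n+u,y_n)\le\tfrac12\langle Qu\mid u\rangle\qquad(\|u\|\le r). \tag{5.9}$$

Inserting this in (5.8) and letting $n\to+\infty$ gives $1\ge\kappa(2\pi)^{N/2}(\det Q)^{-1/2}$, that is, $\det Q\ge\delta$.

At a strict local minimum, (5.9) is reversed. Convexity then gives $D_{W_n}(y_n+u,y_n)\ge c\|u\|$ for $\|u\|\ge r$, with $c>0$ independent of $n$. The contribution of this region to (5.8) tends to zero, and we obtain $\det Q\le\delta$. This proves the claim.

Since $W_\infty\ge W_\infty(0)=0$, Theorem 3.4 yields $W_\infty(x)=\langle Q_\infty x\mid x\rangle/2$ with $Q_\infty\succ0$. By [17, Theorem 25.7], $\nabla W_n(x)\to Q_\infty x$ locally uniformly.

*Step 5: equality in (5.3).* Start the chain at $0$ and set $\Theta_j=\nabla W(X_j)$. By (5.1), (5.2), (5.6), and (5.7), both $(X_j)$ and $(\Theta_j)$ are square-integrable martingales starting at $0$. Orthogonality of increments and (5.1)–(5.4) give

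$$\begin{aligned}\mathsf E_0X_nX_n^\top&=\sum_{j=0}^{n-1}\mathsf E_0[H(X_j)^{-1}]\succeq nH(0)^{-1},\\ \mathsf E_0\Theta_n\Theta_n^\top&=\sum_{j=1}^{n}\mathsf E_0H(X_j)\succeq n\,\mathsf E_0H(X_1),\\ \mathsf E_0\Theta_nX_n^\top&=n\,\mathrm{Id}.\end{aligned} \tag{5.10}$$

Set $U_n=L_n^{-1}X_n$ and $V_n=L_n^\top\Theta_n/n=\nabla W_n(U_n)$. By (5.6) and (5.7), these sequences are bounded in $L^4$. By Step 4, $V_n-Q_\infty U_n\to0$ in probability, and hence in $L^2$. Since $\mathsf E_0V_nU_n^\top=\mathrm{Id}$, we deduce that

$$\mathsf E_0U_nU_n^\top\to Q_\infty^{-1},\qquad\mathsf E_0V_nV_n^\top\to Q_\infty .$$

The matrices $L_n$ cancel in the trace of the product. Thus (5.10) yields

$$\begin{aligned}N&=\lim_n\operatorname{tr}\big(\mathsf E_0[V_nV_n^\top]\,\mathsf E_0[U_nU_n^\top]\big)\\&=\lim_n n^{-2}\operatorname{tr}\big(\mathsf E_0[\Theta_n\Theta_n^\top]\,\mathsf E_0[X_nX_n^\top]\big)\\&\ge N+\operatorname{tr}\big((\mathsf E_0H(X_1)-H(0))\,H(0)^{-1}\big).\end{aligned}$$

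The positive semidefinite matrix in (5.3) therefore vanishes at $y=0$. This means that $\nabla W(X_1)=H(0)X_1$ almost surely. Since $X_1$ has a positive density on $\mathbb R^N$, the function $W$ is quadratic, and so is $\Phi$. ☐

**Theorem 5.2.** *Under Assumption 2.2, the posterior mean is a MAP estimate for every $z$ in a dense subset of $\mathbb R^M$ if and only if the prior is Gaussian.*

*Proof.* A Gaussian prior has Gaussian posteriors, which proves sufficiency. Conversely, set $\Phi=\Phi_0+\|T\cdot\|^2/2$. Since $T$ is injective, the associated function $\Lambda$ is finite and $T^*$ is surjective. The posterior at $z$ is $\mu_{T^*z}$. Hence, for a dense set of $\theta$,

$$(\forall x\in\mathbb R^N)\quad\Phi(\nabla\Lambda(\theta))-\langle\theta\mid\nabla\Lambda(\theta)\rangle\le\Phi(x)-\langle\theta\mid x\rangle .$$

Lower semicontinuity of $\Phi$ extends this inequality to all $\theta$. By Theorem 5.1, $\Phi$ is quadratic. Thus $\Phi_0$ is a polynomial of degree at most two, and the density $e^{-\Phi_0}$ is Gaussian. ☐

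**Remark 5.3.** For $T=\mathrm{Id}$, Theorem 5.2 establishes the statement of [11] recalled in Section 1, for all upper semicontinuous prior densities. It also covers, for injective $T$, the strategy of [6, Remark 2.5], where the prior is the law of a finite sum $\sum_k\Xi_ke_k$. That signal MAP estimator equals the posterior mean only if the sum is Gaussian. By Cramér's theorem [7], the independent summands of a Gaussian variable are Gaussian, so every $\Xi_k$ with $e_k\ne0$ must then be Gaussian.

## 6 Limiting examples

Theorem 4.3 compares estimates of the coefficients. For a Riesz basis, this is the same as comparing the synthesized signals. For a redundant frame, it is not.

**Example 6.1 (equal signal estimates).** Let $\mathcal H=\mathcal G=\mathbb R$, $T=\mathrm{Id}$, and $e_1=e_2=1$. There exist strongly convex potentials $\phi_1,\phi_2\in C^2(\mathbb R)$ such that $\Xi_1+\Xi_2$ is not Gaussian and the solution $\widetilde\xi(z)$ to (1.1) satisfies

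$$(\forall z\in\mathbb R)\quad\widetilde\xi_1(z)+\widetilde\xi_2(z)=\widehat\xi_1(z)+\widehat\xi_2(z). \tag{6.1}$$

*Proof.* Let $E_m$ be the Banach space of $2\pi$-periodic $C^m$ functions. For $\gamma>0$, set

$$M_\gamma u(t)=\min_{r\in\mathbb R}\Big(u(r)+\frac{(t-r)^2}{2\gamma}\Big).$$

For $u$ near $0$ in $E_{m+2}$, the minimizer is $\tau_u(t)$, where $\tau_u=(\mathrm{Id}+\gamma u')^{-1}$. The map $u\mapsto\tau_u-\mathrm{Id}\in E_{m+1}$ is continuous, and

$$M_\gamma(u+v)-M_\gamma u=\int_0^1v\circ\tau_{u+\lambda v}\,d\lambda.$$

Hence $M_\gamma\colon E_{m+2}\to E_m$ is of class $C^1$ near $0$, and its derivative at $0$ is the inclusion.

For small $u_1,u_2\in E_2$ with mean zero, define, up to normalizing constants,

$$\phi_i=\big(|\cdot|^2/2+u_i\big)^*=|\cdot|^2/2-M_1u_i .$$

These functions are strongly convex and of class $C^2$. Let $J_z$ be the objective in (1.1), and set $L_0(z)=\min J_z$ and $L(z)=-\ln\int e^{-J_z}$. Both functions are convex, and

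$$L_0'(z)=z-\widetilde\xi_1(z)-\widetilde\xi_2(z),\qquad L'(z)=z-\widehat\xi_1(z)-\widehat\xi_2(z).$$

It therefore suffices to make $L_0^*-L^*$ constant.

Let $(Y_1,Y_2)$ be centered Gaussian, with variances $2/3$ and covariance $-1/3$. Completing the square gives $L(3t)=3t^2/2+g(t)$ up to a constant, where

$$g(t)=-\ln\mathsf E\exp\big(M_1u_1(t+Y_1)+M_1u_2(t+Y_2)\big).$$

Derivatives in $t$ can be transferred to the Gaussian density, so $(u_1,u_2)\mapsto g$ is $C^1$ from a neighborhood of $0$ in $E_2\times E_2$ into $E_4$. Up to constants,

$$L_0^*(\theta)=\tfrac32\theta^2+u_1(\theta)+u_2(\theta),\qquad L^*(\theta)=\tfrac32\theta^2-M_{1/3}g(\theta).$$

Let $\mathcal R(u_1,u_2)$ be $u_1+u_2+M_{1/3}g$ minus its mean. This is a $C^1$ map into the mean-zero subspace of $E_2$, and $\mathcal R(0,0)=0$. Its partial derivative with respect to $u_1$ at the origin is

$$v\mapsto v-\mathsf E\,v(\cdot+Y_1).$$

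This operator is a compact perturbation of the identity. It is injective, since its Fourier multipliers are $1-e^{-j^2/3}$ for $j\ne0$. Hence it is invertible.

By the implicit function theorem, every sufficiently small $u_2\ne0$ has a companion $u_1$ with $\mathcal R(u_1,u_2)=0$. This proves (6.1). Finally, $\phi_2$ is not quadratic because its conjugate is not. By Cramér's theorem, $\Xi_1+\Xi_2$ is not Gaussian. ☐

**Example 6.2 (neither independence nor injectivity).** Let $T\colon\mathbb R^2\to\mathbb R\colon(x,w)\mapsto x$. There is a log-concave prior on $\mathbb R^2$, with a non-Gaussian first marginal, for which the posterior mean is always a MAP estimate.

*Proof.* Take the potentials of Example 6.1 and set $p(x,w)=e^{-\phi_1(w)-\phi_2(x-w)}$. Replace each $p(x,\cdot)$ by its symmetric decreasing rearrangement. This is Steiner symmetrization of the epigraph of $-\ln p$, so it preserves log-concavity. It also preserves $\int p(x,w)\,dw$ and $\max_wp(x,w)$. By (6.1), the first components of the posterior mean and mode agree. Their second components are zero by symmetry. ☐

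**Example 6.3 (non-Gaussian noise).** Let $z=x+v$ on $\mathbb R$, where signal and noise are independent and have the same logistic law. The posterior is strictly log-concave and symmetric about $z/2$, so its mean and mode agree. Thus the Gaussian noise assumption cannot be replaced by the log-concavity condition of [6, Assumption 2.3(v)].

**Remark 6.4.** Example 6.1 uses parallel frame vectors. We have not determined whether equality of the synthesized signals alone forces Gaussian coefficients for redundant frames in which the vectors $Te_k$ are pairwise linearly independent.
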